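# What the Nuisance Model Determines in Doubly Robust Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The interpretable model of Sani, Lee, Nabi and Shpitser adds to a parametric regression an unrestricted function of a $d$-dimensional index $\gamma^TX$. Its estimating equations tolerate an arbitrary error in that function, provided that a model for conditional means given the index is correct. We ask how much such a model, if correct for every $\gamma$, says about the distribution of $X$. For smooth positive densities, we show that the conditional means of $X$ and $|X|^2$ determine the distribution completely. The conditional mean of $X$ alone does not, since elliptical distributions with a common center and shape share it. We classify all the exceptions. For $d\ge2$, the distribution is undetermined exactly when there is a nested family of ellipsoids whose tangent flats have their centers of mass at the points of contact. The ellipsoids need not share a center or a shape, and this yields nonparametric families of non-elliptical distributions that share a nonlinear conditional mean. If the model is correct in both dimensions $d$ and $d+2$, the only exceptions with analytic marginals are elliptical.

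## 1 Introduction

A prediction model can be made partly interpretable by splitting it into a simple piece and a flexible residual. Sani et al. [1] take the residual to be an unrestricted function of a few linear combinations of the uninterpretable features. Following Ma and Zhu [2], they estimate the parameters from doubly robust equations. These remain unbiased under a misspecified residual if the conditional mean of an instrument given the index is modeled correctly.

This second model looks modest, because it is a regression on only $d$ variables. There is also a classical case in which it requires little knowledge. If the features are elliptically distributed, their conditional mean given any index is linear, whatever the radial distribution. Link-free regression [3] and sliced inverse regression [4] rest on this fact. Li and Dong [5] relax linearity by fitting nonlinear models for the conditional mean.

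In this paper we ask the inverse question: *which feature distributions can share one such model?* We show that with the instruments suggested in [1], no two can. With instruments linear in the features, the distributions that can are described by a rigid geometric structure, which is strictly more general than elliptical symmetry.

The paper is organized as follows. Section 2 derives the question from double robustness. Section 3 reviews related characterizations. Section 4 states the results, and Section 5 gives examples. Section 6 concludes. All proofs are in the Supplement.

## 2 What Double Robustness Asks of the Design

Write $X=X_{\rm uint}\in\mathbb R^p$ for the uninterpretable features, and call their distribution the *design*. The model of [1] is
$$Y=h(X_{\rm int};\psi)+r(Z)+\epsilon,\qquad Z=\gamma^TX,\qquad \mathbb E[\epsilon\mid X_{\rm int},X]=0,$$
where $\gamma$ is a $p\times d$ matrix of rank $d<p$ and $r$ is unrestricted. Let $A=A(X_{\rm int},X)$ be an instrument. Let $a(\gamma,Z)$ and $r^*$ be working models for $\mathbb E[A\mid Z]$ and $r$. At the true parameters,
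$$\mathbb E\big[\{A-a(\gamma,Z)\}\{Y-h-r^*(Z)\}\big]=\mathbb E\big[\{\mathbb E[A\mid Z]-a(\gamma,Z)\}\{r(Z)-r^*(Z)\}\big].$$
The right side vanishes for all bounded $r-r^*$ exactly when $a(\gamma,Z)=\mathbb E[A\mid Z]$. For this protection to hold whatever the unknown index is, the equality must hold for every $\gamma$. Thus a fixed working model serves exactly those distributions that share all these conditional means.

Two kinds of instruments are of interest. The list suggested in [1] begins with $X_{\rm int}$, $X$ and the squared coordinates of $X$. Other instruments are products of $X$ with functions of the index, such as $X\nabla r^*(Z)^T$, which arises from least squares. These need only a model for $\mathbb E[X\mid Z]$.

Our question concerns the information in a fixed working model. It does not concern the accuracy of a smoother that is refitted to the data at each $\gamma$.

## 3 Conditional Moments and Elliptical Distributions

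An integrable random vector is spherically symmetric if and only if $\mathbb E[v^TX\mid w^TX]=0$ for all nonzero orthogonal $v,w$ (Eaton [6]; see also Hardin [7]). Adding constant conditional variance characterizes the Gaussian distribution [8]. Within the spherical family, conditional moments of other forms have been used to recover the radial law [9, 10]. In high dimensions, linearity and constant variance hold approximately for most indices [11, 12].

These are the closest statistical results that we know. They all concern conditional means that are linear or nearly so. We place no restriction on their form.

The problem can also be read as one of tomography. The density of $\gamma^TX$ is a Radon transform, and the conditional mean is a ratio of two such transforms, so our inverse problem is nonlinear. The closest result on the linear side is due to Boman [13]; see also [14, Section 7]. If the hyperplane transform of a nonzero compactly supported distribution is supported on the tangent hyperplanes of a bounded convex domain, then that domain is an ellipsoid. In our problem no surface is given in advance. Its existence, convexity and boundedness all have to be derived, and for hyperplanes the conclusion turns out to be false.

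Three classical ideas enter the proofs. The passage from a characteristic family of flats to the tangents of a surface parallels the theory of admissible line complexes [15]. We recognize quadrics by the Maschke–Pick–Berwald theorem [16], of which we prove the version we need. Densities with prescribed projections are constructed by the Fourier argument behind Helgason's range theorem [17].

## 4 Designs That Share a Nuisance Model

Call a design $P$ *regular* if it has a strictly positive $C^\infty$ density $f$ with
$$|\partial^\alpha f(x)|\le C_\alpha(1+|x|)^{-p-3-|\alpha|}\quad\text{for every multi-index }\alpha.$$
Finite Gaussian mixtures are regular, as are multivariate $t$ distributions with at least three degrees of freedom. Let $u(\gamma,z)$ be the density of $\gamma^TX$, and put
$$m(\gamma,z)=\mathbb E[X\mid\gamma^TX=z],\qquad s(\gamma,z)=\mathbb E\big[|X|^2\mid\gamma^TX=z\big].$$
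These functions are smooth in $z$ and in the full-rank matrix $\gamma$. We call $m$ the *centering function*, and add a subscript for the design when needed.

**Theorem 1.** *Let $1\le d<p$. For every regular design and $a=1,\dots,d$,*
$$\partial_{z_a}\log u=\frac{m\cdot\partial_{z_a}m-\partial_{z_a}s-\sum_{i=1}^p\partial_{\gamma_{ia}}m_i}{s-|m|^2}.\tag{1}$$
*Hence $m$ and $s$ determine the design. If $X_{\rm int}$ is integrable and $\mathbb E[X_{\rm int}\mid\gamma^TX]$ is also given for every $\gamma$, then $\mathbb E[X_{\rm int}\mid X]$ is determined as well.*

For the instruments $X_{\rm int}$, $X$ and the squared coordinates of $X$, specifying the low-dimensional nuisance model at every $\gamma$ is therefore equivalent to specifying the whole design and the $p$-dimensional regression $\mathbb E[X_{\rm int}\mid X]$. That regression already gives the estimating function $\{X_{\rm int}-\mathbb E[X_{\rm int}\mid X]\}(Y-h)$, which is unbiased with no index restriction on the residual.

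We now drop $s$. Call two distinct regular designs *$d$-twins* if their centering functions agree for every $p\times d$ matrix $\gamma$ of full rank. Put $k=p-d$. A *flat* is a $k$-dimensional affine subspace $\Pi(\gamma,z)=\{x:\gamma^Tx=z\}$, and $m(\gamma,z)=m(\Pi)$ is the center of mass of $f$ on it.

A *nest* is a smooth family of ellipsoids
$$K_\lambda=\{x:(x-\mu_\lambda)^T\Sigma_\lambda^{-1}(x-\mu_\lambda)\le1\},\qquad\lambda\in I,$$
indexed by an open interval, such that $\partial_\lambda\{\omega^T\mu_\lambda+(\omega^T\Sigma_\lambda\omega)^{1/2}\}\neq0$ for all $\omega\ne0$. The ellipsoids are thus strictly nested. The nest is *homothetic* if $\mu_\lambda$ is constant and the $\Sigma_\lambda$ are proportional.

A nest is a *$d$-shell* of $P$ if every flat tangent to one of its members has its center of mass at the point of contact. Equivalently, for all $\gamma$, all $\lambda$ and all $z\in\partial(\gamma^TK_\lambda)$,
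$$m(\gamma,z)=m_\lambda(\gamma,z):=\mu_\lambda+\Sigma_\lambda\gamma(\gamma^T\Sigma_\lambda\gamma)^{-1}(z-\gamma^T\mu_\lambda).\tag{2}$$
This is the usual linearity condition, except that the center and shape may change from one contour to the next. Let $\sigma_{\gamma,\lambda}$ be the law of $\gamma^T\mu_\lambda+(\gamma^T\Sigma_\lambda\gamma)^{1/2}U$, where $U$ is uniform on the unit sphere.

**Theorem 2.** *Let $2\le d<p$ and let $P$ be regular.*

*(a) $P$ has a $d$-twin if and only if it has a $d$-shell.*

*(b) Let $Q$ be a $d$-twin of $P$ and put $\phi=u_Q/u_P$. Every flat at which $\nabla_z\phi\ne0$ is tangent to a member of a $d$-shell. The shell can be indexed so that $\phi=\lambda$ on all flats tangent to $K_\lambda$.*

*(c) For every $d$-shell there is a smooth positive function $\rho$, not depending on $\gamma$, such that the law of $\gamma^TX$ restricted to $\bigcup_\lambda\partial(\gamma^TK_\lambda)$ is*
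$$\int_I\sigma_{\gamma,\lambda}\,\rho(\lambda)\,d\lambda.\tag{3}$$
*Let $b\in C_c^\infty(I)$ be nonzero with $\int b=0$. For all small $\varepsilon\ne0$, there is a $d$-twin whose projections are obtained by replacing $\rho$ with $\rho+\varepsilon b$.*

In words, the only information that the centering function can miss is the distribution of mass among nested ellipsoids. A design is either determined or has an infinite-dimensional family of twins.

The structural dimension is selected from the data in [1], so one may want a model that is correct in several dimensions. This brings back elliptical symmetry.

**Theorem 3.** *Let $2\le d\le p-3$, and let $Q$ be both a $d$-twin and a $(d+2)$-twin of $P$. Then every shell in Theorem 2(b) is homothetic. If the $d$-dimensional marginal densities of $P$ are real analytic, then $P$ and $Q$ are elliptical with the same center and shape.*

For example, when $p\ge5$, every non-elliptical finite Gaussian mixture is determined, among all regular designs, by its centering functions in dimensions two and four.

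A single index behaves differently.

**Theorem 4.** *Let $p\ge2$. Distinct regular designs $P,Q$ are $1$-twins if and only if there is an increasing function $\tau$ with $Q(H)=\tau(P(H))$ for every half-space $H$. Theorem 2(b) is false for $d=1$ in every such dimension $p$.*

## 5 Examples

### 5.1 Non-Elliptical Twins

Every sufficiently small, compactly supported deformation of the concentric spheres occurs as a shell.

**Proposition 1.** *Let $1\le d<p$. Let $v_\lambda$ and $M_\lambda$ be smooth compactly supported functions on $(0,\infty)$, with values in vectors and symmetric matrices respectively. For all small $\varepsilon$, the nest*
$$\mu_\lambda=\varepsilon v_\lambda,\qquad\Sigma_\lambda=\lambda^2I_p+\varepsilon M_\lambda,\qquad\lambda>0,$$
*is a $d$-shell of a regular design. This design is not elliptical unless the nest is homothetic.*

Formula (2) then gives one explicit working model that is exactly correct, at every $\gamma$, for a nonparametric family of designs. It can replace the linearity condition in the estimating equations of Section 2.

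### 5.2 A Closed-Form Family

If one feature is positive, so that the support is a half-space, there is a simple explicit example. Put $T(x)=|x-e_1|^2/x_1$, and let $\vartheta$ be any positive, continuous, exponentially decaying function.

**Proposition 2.** *For the density*
$$f(x)\propto x_1^{-1-k/2}\,\vartheta(T(x))\,\mathbf 1\{x_1>0\},$$
*the center of mass of each flat that meets the half-space is the minimizer of $T$ on that intersection. In particular, it does not depend on $\vartheta$.*

For $\vartheta(T)=e^{-T/2}$, the feature $X_1$ is generalized inverse Gaussian, and given $X_1$ the other features are independent $N(0,X_1)$. The design is skewed and heteroscedastic.

### 5.3 Typical Designs

**Proposition 3.** *Let $2\le d<p$. Among strictly positive Schwartz densities, with the Schwartz topology, those with no $d$-twin contain a dense $G_\delta$ set.*

## 6 Conclusion

We have described what a nuisance model that is correct at every index says about the features. With squared instruments it determines their distribution. With linear instruments and at least two indices, it determines the distribution up to reweighting of nested ellipsoids.

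These are exact population statements for smooth positive densities. Extensions to rough or compactly supported densities, quantitative stability, and Theorem 3 for two consecutive dimensions remain open.

## 7 Supplement

### 7.1 Preliminaries

**Continuity equations.** For $\chi\in C_c^\infty(\mathbb R^d)$, differentiate $\mathbb E[\chi(\gamma^TX)]$ and $\mathbb E[X_i\chi(\gamma^TX)]$ in $\gamma_{ia}$ and integrate by parts. This gives
$$\partial_{\gamma_{ia}}u+\partial_{z_a}(um_i)=0,\tag{4}$$
$$\sum_i\partial_{\gamma_{ia}}(um_i)+\partial_{z_a}(us)=0.\tag{5}$$
Put $D_{ia}=\partial_{\gamma_{ia}}+m_i\partial_{z_a}$. Since $\gamma^Tm=z$, we have $\gamma^Tdm=dz-(d\gamma)^Tm$. Hence, for a smooth function $\ell(\gamma,z)$,
$$D_{ia}\ell=0\ \text{ for all }i,a\quad\Longleftrightarrow\quad d\ell=(\gamma\zeta)\cdot dm\ \text{ for some }\zeta(\gamma,z),\tag{6}$$
and in that case $\zeta=\nabla_z\ell$.

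**Labels.** By the implicit function theorem, the boundaries of the members of a nest are the level sets of a smooth function with nonzero gradient on an open subset of $\mathbb R^p$. The same holds for the boundaries of $\gamma^TK_\lambda$, smoothly in $\gamma$. In particular, a flat close to a tangent flat of $K_\lambda$ is tangent to a nearby member.

**Reconstruction from projections.** Our Fourier transforms use the kernel $e^{i\omega\cdot x}$. Let $W$ be entire of exponential type on $\mathbb C^p$. Suppose that, for each $\gamma$ with orthonormal columns, $\alpha\mapsto W(\gamma\alpha)$ is the Fourier transform of a real function $w_\gamma$, and that these functions form a bounded set in $C_c^\infty(\mathbb R^d)$.

Then $W$ decreases rapidly on $\mathbb R^p$. By the Paley–Wiener theorem, it is the transform of a real $w\in C_c^\infty(\mathbb R^p)$, whose support is bounded in terms of the type. The projections of $w$ are the $w_\gamma$, and Fourier inversion gives
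$$\sup|w|\le C\sup_\gamma\|w_\gamma\|_{C^{p+1}},\tag{7}$$
where $C$ depends only on $p$ and a common support of the $w_\gamma$.

The uniform law on $S^{d-1}$ has characteristic function $\Omega_d(|\alpha|^2)$, where
$$\Omega_d(y)=\sum_{j\ge0}\frac{(-y/4)^j}{j!\,(d/2)_j}.$$
For a nest, put $W_\lambda(\omega)=e^{i\omega^T\mu_\lambda}\Omega_d(\omega^T\Sigma_\lambda\omega)$. For a full-rank $\gamma$ with any number of columns, let $T_{\gamma,\lambda}$ be the compactly supported distribution with Fourier transform $W_\lambda(\gamma\alpha)$. If $\gamma$ has $d$ columns, then $T_{\gamma,\lambda}=\sigma_{\gamma,\lambda}$.

**Lemma 1.** *For a nest and $b\in C_c^\infty(I)$, there is $w_b\in C_c^\infty(\mathbb R^p)$ such that, for every such $\gamma$, the images of $w_b(x)\,dx$ and $x\,w_b(x)\,dx$ under $\gamma^T$ are*
$$\int T_{\gamma,\lambda}\,b(\lambda)\,d\lambda\qquad\text{and}\qquad\int m_\lambda(\gamma,\cdot)\,T_{\gamma,\lambda}\,b(\lambda)\,d\lambda.$$

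*Proof.* The function $W=\int W_\lambda b\,d\lambda$ is entire of exponential type. When $\gamma$ has $d$ columns, the map $(\lambda,U)\mapsto\gamma^T\mu_\lambda+(\gamma^T\Sigma_\lambda\gamma)^{1/2}U$ is a diffeomorphism onto its image and depends smoothly on $\gamma$. So the measures $\int\sigma_{\gamma,\lambda}b\,d\lambda$, for orthonormal $\gamma$, have densities bounded in $C_c^\infty$. Reconstruction gives $w_b$ and the first formula.

Multiplication by $z$ corresponds to $-i\nabla_\alpha$. By (2), the Fourier transform of $m_\lambda T_{\gamma,\lambda}$ at $\alpha$ is therefore
$$e^{i\omega^T\mu_\lambda}\big\{\mu_\lambda\Omega_d(\omega^T\Sigma_\lambda\omega)-2i\Sigma_\lambda\omega\,\Omega_d'(\omega^T\Sigma_\lambda\omega)\big\}=-i\nabla W_\lambda(\omega),\qquad\omega=\gamma\alpha.$$
Integrating against $b$ proves the second formula. ∎

We will also use the following observation.

**(H)** *If $m_\lambda(\gamma,\cdot)$ is independent of $\lambda$ for all $\gamma$ with some fixed number of columns between $1$ and $p-1$, then the nest is homothetic.*

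Indeed, the range of this affine map is $\mu_\lambda+\Sigma_\lambda\operatorname{range}(\gamma)$. Thus $\Sigma_\lambda^{-1}\Sigma_{\lambda'}$ preserves every subspace of that dimension and is scalar. Also $\mu_\lambda-\mu_{\lambda'}$ lies in every such subspace and is zero.

### 7.2 Proofs for Section 4

#### 7.2.1 Proof of Theorem 1

Expand (5) and eliminate $\partial_{\gamma_{ia}}u$ using (4). The result is
$$(s-|m|^2)\,\partial_{z_a}u=u\Big(m\cdot\partial_{z_a}m-\partial_{z_a}s-\sum_i\partial_{\gamma_{ia}}m_i\Big).$$
The factor $s-|m|^2$ is the trace of the conditional covariance, and is positive because $f>0$ and $k\ge1$. This proves (1).

Together with $\int u\,dz=1$, formula (1) determines every $d$-dimensional projection. The Cramér–Wold theorem then determines the design. Finally, the law of each index and the conditional mean of $X_{\rm int}$ given that index determine $\mathbb E[X_{\rm int}e^{i\omega\cdot X}]$ for all $\omega$. This is the Fourier transform of $\mathbb E[X_{\rm int}\mid X=x]f(x)$. ∎

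#### 7.2.2 Proof of Theorem 2

Throughout, $1\le k\le p-2$. For twins $P,Q$, both $\phi=u_Q/u_P$ and $\xi=\gamma\nabla_z\phi$ depend only on the flat, and $\xi$ is orthogonal to it. Applying (4) to both designs gives $D_{ia}\phi=0$. By (6),
$$d\phi=\xi\cdot dm\tag{8}$$
on the manifold of flats, which has dimension $d(k+1)$.

The first lemma produces locally convex surfaces from (8). The second shows that they are quadrics.

**Lemma 2.** *Let $\xi(\Pi_0)\ne0$ and $x_0=m(\Pi_0)$. There is a smooth function $\Psi$ near $x_0$ with the following properties.*

1. *Near $\Pi_0$, $\phi=\Psi\circ m$ and $\xi=\nabla\Psi\circ m$.*
2. *For $x$ near $x_0$, every flat through $x$ orthogonal to $\nabla\Psi(x)$ has $m=x$ and $\phi=\Psi(x)$.*
3. *The Hessian $\nabla^2\Psi(x_0)$ is definite on $\nabla\Psi(x_0)^\perp$.*

*Proof.* Consider the map $J=(m,\xi)$ from $\{\xi\ne0\}$ to $\mathbb R^{2p}$. Differentiating (8) gives $\sum_i d\xi_i\wedge dm_i=0$. The image of $dJ$ is thus isotropic for the standard symplectic form, and $\operatorname{rank}dJ\le p$.

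A vector in $\ker dJ$ is an infinitesimal rotation of the flat about $m$ within the hyperplane orthogonal to $\xi$. These rotations form a space of dimension $k(d-1)$. Hence
$$\operatorname{rank}dJ\ge d(k+1)-k(d-1)=p.$$
So $J$ has constant rank $p$. Each nonempty fiber $J^{-1}(x,\xi)$ is then a closed submanifold of dimension $k(d-1)$. It lies in the connected manifold of flats through $x$ orthogonal to $\xi$, which has the same dimension. The two therefore coincide. By (8), $\phi$ is constant on each fiber.

A small neighborhood of $\Pi_0$ maps onto a $p$-dimensional Lagrangian submanifold $\Lambda$. Let $(x_t,\xi_t)$ be a curve in $\Lambda$ through $J(\Pi_0)=(x_0,\xi_0)$, with velocity $(\dot x,\dot\xi)$. We claim that
$$\dot x\cdot\xi_0=0\ \text{ and }\ \dot x\cdot\dot\xi=0\quad\Longrightarrow\quad(\dot x,\dot\xi)=0.\tag{9}$$
Since $1\le k\le p-2$, there is a $k$-dimensional subspace $V$ containing $\dot x$ and orthogonal to $\xi_0$ and $\dot\xi$. Let $V_t$ be its orthogonal projection onto $\xi_t^\perp$. Then $V_t=V+O(t^2)$ and $\dot x\in V$, so the curve of flats $x_t+V_t$ has zero velocity at $t=0$. But $J(x_t+V_t)=(x_t,\xi_t)$, by the description of the fibers. This proves (9).

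Taking $\dot x=0$ in (9) shows that $\Lambda$ is locally a graph over $x$. Being Lagrangian, it is the graph of a gradient $\nabla\Psi$. By (8), we can choose the additive constant so that $\phi=\Psi\circ m$. This gives property 1, and the description of the fibers gives property 2. Finally, (9) says that $\dot x^T\nabla^2\Psi(x_0)\dot x\neq0$ for all nonzero $\dot x\perp\xi_0$, which is property 3. ∎

**Lemma 3.** *Let $P$ be regular, $\Pi_0=\Pi(\gamma_0,z_0)$ and $x_0=m(\Pi_0)$. Let $\Psi$ be smooth near $x_0$, with $\nabla\Psi(x_0)\ne0$ and Hessian definite on $\nabla\Psi(x_0)^\perp$. Suppose that every flat $\Pi$ near $\Pi_0$ is orthogonal to $\nabla\Psi(m(\Pi))$. Put $\ell=\Psi\circ m$.*

1. *Near $x_0$, the level sets $\{\Psi=\lambda\}$ are zero sets of quadratic polynomials $q_\lambda$ with nonzero gradient, depending smoothly on $\lambda$.*
2. *Let $\lambda_0=\Psi(x_0)$, and let $q^*(z)$ be the critical value of $q_{\lambda_0}$ on $\Pi(\gamma_0,z)$. On the hypersurface $\{\ell(\gamma_0,\cdot)=\lambda_0\}$ near $z_0$, with surface measure $dS$,*
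$$\frac{u\,dS}{|\nabla_z\ell|}=\text{const}\cdot\frac{dS}{|\nabla q^*|}.\tag{10}$$

*Proof. Step 1: coordinates.* The assertions are affine invariant. Take $x_0=0$, let $\Pi_0$ be spanned by the first $k$ axes, and let $\nabla\Psi(0)$ be parallel to $e_p$. Write $x=(y,x_p)$ with $y=(t,\bar y)\in\mathbb R^k\times\mathbb R^{d-1}$. The level sets are graphs $x_p=F(y,\lambda)$, and we may assume that $\nabla^2F$ is positive definite. Derivatives of $F$ below are in $y$.

The flats near $\Pi_0$ are
$$\{(t,\ \bar z+\Gamma t,\ z_d+\eta\cdot t):t\in\mathbb R^k\}.$$
Let $c\in\mathbb R^k$ be the $t$-coordinate of the center of mass. By (4), the vector fields
$$\partial_{\Gamma_{ai}}-c_i\partial_{z_a}\quad(a<d),\qquad\partial_{\eta_i}-c_i\partial_{z_d}$$
preserve the measure $u\,d\Gamma\,d\eta\,dz$. By (6), they annihilate $\ell$, and $\partial_{z_d}\ell\neq0$.

Replace the coordinate $z_d$ by $\lambda=\ell$. The measure now has density $\nu=u/|\partial_{z_d}\ell|$, and the fields become $\partial_{\Gamma_{ai}}-c_i\partial_{z_a}$ and $\partial_{\eta_i}$. Therefore
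$$\partial_\eta\nu=0,\qquad(\partial_{\Gamma_{ai}}-c_i\partial_{z_a})\log\nu=\partial_{z_a}c_i\quad(a<d).\tag{11}$$
From now on fix $\lambda$, so that $\nu=\nu(\Gamma,\bar z)$.

*Step 2: a determinant identity.* Put $B=\binom{I_k}{\Gamma}$ and $G(\Gamma,y)=B^T\nabla^2F(y)B$. Tangency at the center of mass says that $\eta=B^T\nabla F(y)$, where $y=(c,\bar z+\Gamma c)$. Since $G$ is invertible, $(\Gamma,y)$ can replace $(\Gamma,\eta,\bar z)$ as local coordinates.

Differentiating the tangency relation in $z_a$, and applying Jacobi's formula at fixed $y$, gives
$$\partial_{z_a}c_i=-\big(G^{-1}B^T\nabla^2F\,e_{k+a}\big)_i=-\tfrac12\,\partial_{\Gamma_{ai}}\log\det G.$$
By (11), the product $\nu(\Gamma,\bar y-\Gamma t)^2\det G(\Gamma,y)$ has zero derivative in $\Gamma$ at fixed $y$. Thus there is a smooth positive function $N$ with
$$\nu(\Gamma,\bar y-\Gamma t)^2\,\det G(\Gamma,y)=N(y)^{-(k+2)}.\tag{12}$$

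*Step 3: a cubic form vanishes.* With subscripts denoting derivatives, define the symmetric tensor
$$C_{ijl}=NF_{ijl}+N_iF_{jl}+N_jF_{il}+N_lF_{ij}.$$
Fix $y$ and use $\nabla^2F(y)$ as the inner product on $\mathbb R^{p-1}$. Let $v_1,\dots,v_k$ be an orthonormal basis of $V=\operatorname{range}B$. The first factor in (12) is constant along $V$. The logarithmic derivative of (12) in a direction $v\in V$ therefore gives
$$0=N\sum_j\nabla^3F(v,v_j,v_j)+(k+2)\,\partial_vN=\sum_jC(v,v_j,v_j).$$
So the restriction of $C$ to $V$ is trace-free for an open set of $k$-dimensional subspaces $V$. By analyticity in $V$, this holds for all of them.

Let $\kappa_1(v)$ be the trace of $C(v,\cdot,\cdot)$ over $\mathbb R^{p-1}$. Take $v_1$ parallel to $v$ and average over orthonormal $v_2,\dots,v_k$ in $v^\perp$. With $\theta=(k-1)/(p-2)\in[0,1)$, we obtain
$$(1-\theta)\,C(v,v,v)+\theta\,|v|^2\kappa_1(v)=0.$$
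The Laplacian in $v$ of the left side is $\{6(1-\theta)+(2p+2)\theta\}\kappa_1(v)$. Hence $\kappa_1=0$, and then $C=0$.

*Step 4: integration.* The identity $\partial_nC_{ijl}-\partial_lC_{ijn}=0$ reads
$$N_{in}F_{jl}+N_{jn}F_{il}-N_{il}F_{jn}-N_{jl}F_{in}=0.$$
At a given point choose coordinates with $\nabla^2F=I$. Taking $i=j=l\ne n$ gives $N_{in}=0$. Taking $i=n\ne j=l$ gives $N_{ii}=N_{jj}$. Thus $\nabla^2N=\kappa\nabla^2F$ for a scalar function $\kappa$.

Symmetry of third derivatives gives $(\partial_l\kappa)F_{ij}=(\partial_j\kappa)F_{il}$. Since $p-1\ge2$, $\kappa$ is constant. So $N=\kappa F+L$ with $L$ affine. The third derivative of $\frac\kappa2F^2+LF$ is exactly $C$, so this function is a polynomial $R$ of degree at most two. The graph of $F$ lies in the zero set of
$$q_\lambda(x)=\tfrac\kappa2x_p^2+L(y)x_p-R(y),$$
and $\partial_{x_p}q_\lambda=N>0$ on the graph. The coefficients are determined by derivatives of $F$ and $N$ at $y=0$, so they are smooth in $\lambda$. This proves assertion 1.

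*Step 5: the density.* Take $\Gamma=0$, $\eta=0$ and $\lambda=\lambda_0$. At the points of contact $\nabla_tF=0$. Differentiating $q_\lambda(y,F(y))=0$ twice in $t$ there gives $NG=-\nabla_t^2q_\lambda$, a constant matrix. By (12), $\nu N$ is constant. The left side of (10) is $\nu\,d\bar z$, and $dS/|\nabla q^*|=d\bar z/|\partial_{z_d}q^*|=d\bar z/N$. This proves assertion 2. ∎

**Proof of (b).** Apply Lemmas 2 and 3 at the given flat $\Pi(\gamma_0,z_0)$. We obtain polynomials $q_\lambda$ for $\lambda$ in an open interval $I$ containing $\phi(\gamma_0,z_0)$. A quadric with a point of definite curvature is an ellipsoid, an elliptic paraboloid or a two-sheeted hyperboloid. Let $S_\lambda$ be the component of $\{q_\lambda=0\}$ that contains the local level set.

First let $\lambda$ be a regular value of $\phi$. We claim that

**(∗)** every flat tangent to $S_\lambda$ at a point $x$ has $m=x$ and $\phi=\lambda$.

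Let $E$ be the interior, relative to $S_\lambda$, of the set of points $x$ at which this holds. It is nonempty by Lemma 2. Let $x^*$ be in its closure, and let $\Pi^*$ be tangent at $x^*$. By continuity, $m(\Pi^*)=x^*$ and $\phi(\Pi^*)=\lambda$. Since $\lambda$ is a regular value, (8) gives $\xi(\Pi^*)\ne0$.

The two lemmas thus apply at $\Pi^*$ and give a function $\Psi^*$. Its level set $\{\Psi^*=\lambda\}$ is a piece of a nondegenerate quadric, and it contains all points of $E$ near $x^*$. Nondegenerate quadrics that share an open piece coincide, so $x^*\in E$ by Lemma 2. Connectedness proves (∗).

Next, the coarea formula shows that for almost every $\lambda$,
$$\int_{\{\phi(\gamma_0,\cdot)=\lambda\}}\frac{u_P\,dS}{|\nabla_z\phi|}<\infty.\tag{13}$$
Call $\lambda\in I$ *good* if it is a regular value and satisfies (13). By Sard's theorem, almost every $\lambda$ is good.

Suppose that $\lambda$ is good and $S_\lambda$ is unbounded. There is a flat parallel to $\Pi(\gamma_0,z_0)$ and tangent to $S_\lambda$. Choose affine coordinates in which it touches at $y=0$, is parallel to the first $k$ axes, and $S_\lambda$ is
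$$x_p=|y|^2\qquad\text{or}\qquad x_p=(1+|y|^2)^{1/2}.$$
The tangent flats parallel to it form a connected family indexed by $\bar z\in\mathbb R^{d-1}$. Formula (10) applies at each of them. On this family, the measure in (13) is thus a positive multiple of $d\bar z$ or of $(1+|\bar z|^2)^{-1/2}d\bar z$. Both have infinite mass because $d\ge2$. Hence $S_\lambda$ is an ellipsoid for every good $\lambda$.

Two good ellipsoids cannot have a common tangent hyperplane. Such a hyperplane would contain a flat through both points of contact, and (∗) would give that flat two values of $\phi$. Their support functions therefore never agree on the unit sphere, so one ellipsoid lies inside the other. Near $x_0$, the convex side of every level set is the same side in terms of $\Psi$. The inclusions are thus monotone in $\lambda$.

Now take any $\lambda\in I$. The good ellipsoids with nearby labels lie inside one fixed good ellipsoid. Every point of $S_\lambda$ is a regular zero of $q_\lambda$, and so is a limit of their points. Hence $S_\lambda$ is bounded, and is the boundary of an ellipsoid $K_\lambda$. The family is smooth in $\lambda$, and (∗) extends to all of $I$ by continuity.

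It remains to check that the family is a nest. Let $x(\lambda,\omega)$ be the point of $S_\lambda$ with outer normal $\omega$. On the tangent flats at these points, (8) reads $d\lambda=\xi\cdot dx$. Varying $\omega$ shows that $\xi$ is parallel to $\omega$. Varying $\lambda$ then shows that $\omega\cdot\partial_\lambda x\ne0$. This is the derivative of the support function in $\lambda$, so $(K_\lambda)$ is a $d$-shell. ∎

**Proof of (c).** Apply Lemma 3 with $\Psi$ the label function of the shell. On $\partial(\gamma^TK_\lambda)$, the measure $dS/|\nabla q^*|$ is a multiple of $\sigma_{\gamma,\lambda}$, as one sees by mapping this surface affinely to a sphere. The surface is connected because $d\ge2$. So (10) and the coarea formula give (3), with a smooth positive $\rho$ that might depend on $\gamma$. For $b\in C_c^\infty(I)$, however, (4) and (6) give
$$\partial_{\gamma_{ia}}\int b(\ell)\,u\,dz=\int b'(\ell)\,(D_{ia}\ell)\,u\,dz=0.$$
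Thus $\rho$ does not depend on $\gamma$.

If $\int b=0$, then $f+\varepsilon w_b$ is a regular density for small $\varepsilon$. By Lemma 1, its projections are as stated. The same lemma and (2) show that the image of $x\,w_b\,dx$ is $m$ times the image of $w_b\,dx$. The centering function is therefore unchanged. This last construction also works for $d=1$. ∎

**Proof of (a).** A shell gives a twin by (c). Conversely, let $Q$ be a twin. If $\nabla_z\phi$ vanished everywhere, then $\phi=1$, and $Q=P$ by the Cramér–Wold theorem. So (b) gives a shell. ∎

#### 7.2.3 Proof of Theorem 3

Take a shell as in Theorem 2(b). Let $I_0$ be an open interval with compact closure in $I$, and choose $b\in C_c^\infty(I)$ equal to $\rho$ on $I_0$. By (2), (3) and Lemma 1, each of the functions
$$f_P-w_b,\qquad x_i(f_P-w_b),\qquad f_Q-w_{\lambda b},\qquad x_i(f_Q-w_{\lambda b})$$
integrates to zero over every $k$-dimensional flat tangent to some $K_\lambda$ with $\lambda\in I_0$.

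We claim that the same holds over tangent affine subspaces $\Pi'$ of dimension $k-2$. Since $k+1\le p-1$, we can extend $\Pi'$ to an affine subspace of dimension $k+1$ that is tangent at the same point. Integrate one of the functions over the translates of $\Pi'$ in this subspace. The result is a smooth function $g$ on $\mathbb R^3$, with $|\partial^\alpha g(y)|\le C_\alpha(1+|y|)^{-6-|\alpha|}$, and the origin corresponds to $\Pi'$.

The integral $\mathcal Rg(\omega,t)$ of $g$ over the plane $\omega\cdot y=t$ is an integral over a $k$-dimensional flat. For small $t$, that flat is tangent to a member of the shell with label in $I_0$, so $\mathcal Rg(\omega,t)=0$. Radon's inversion formula in three dimensions [17] gives
$$g(0)=-\frac1{8\pi^2}\int_{S^2}\partial_t^2\mathcal Rg(\omega,0)\,d\omega=0,$$
which proves the claim.

Now fix $\gamma$ with $d+2$ columns. Let $m(z)$ be the common centering function of $P$ and $Q$ for this $\gamma$. Let $\ell(z)$ be the label of the projected nest, and put $O=\{\ell\in I_0\}$. The claim and Lemma 1 give, on $O$,
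$$\int(m_\lambda-m)\,T_{\gamma,\lambda}\,b(\lambda)\,d\lambda=0,\qquad\int(m_\lambda-m)\,T_{\gamma,\lambda}\,\lambda b(\lambda)\,d\lambda=0.\tag{14}$$
Comparing power series shows that $\Omega_d(y)=\Omega_{d+2}(y)+\frac{2y}d\Omega_{d+2}'(y)$. Hence, for a test function $\chi$,
$$T_{\gamma,\lambda}(\chi)=\int\Big\{\chi+\frac1d(z-\gamma^T\mu_\lambda)\cdot\nabla\chi\Big\}\,d\sigma_{\gamma,\lambda}.$$
If a smooth function $\theta(\lambda,z)$ satisfies $\theta(\ell(z),z)=0$, it follows that
$$\theta(\lambda,\cdot)\,T_{\gamma,\lambda}=-\frac1d\,(\partial_\lambda\theta)\,\big\{(z-\gamma^T\mu_\lambda)\cdot\nabla\ell\big\}\,\sigma_{\gamma,\lambda}.$$
The factor in braces never vanishes on the support of $\sigma_{\gamma,\lambda}$. So if $\int\theta\,T_{\gamma,\lambda}\,b\,d\lambda=0$ on $O$, then $\partial_\lambda\theta(\ell(z),z)=0$ on $O$.

We use this twice. By (14), it applies to $\theta=(\lambda-\ell(z))(m_\lambda(z)-m(z))$, and gives $m(z)=m_{\ell(z)}(z)$. It then applies to $\theta=m_\lambda(z)-m(z)$, and gives $\partial_\lambda m_\lambda=0$ on $\partial(\gamma^TK_\lambda)$. An affine function that vanishes on the boundary of an ellipsoid is zero. Since $\gamma$ and $I_0$ were arbitrary, (H) shows that the shell is homothetic.

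For the last assertion, change coordinates so that one such shell consists of balls centered at the origin. By (3), the densities $u_P(\gamma,\cdot)$, for $\gamma$ with $d$ orthonormal columns, all agree on an annulus. By analyticity they agree everywhere, so $P$ is spherical.

Thus $m_Q(\gamma,z)=m_P(\gamma,z)=\gamma z$ for orthonormal $\gamma$. Given nonzero $v\perp w$, choose $\gamma$ with range containing $w$ and orthogonal to $v$. Then $\mathbb E_Q[v^TX\mid w^TX]=0$, and $Q$ is spherical by the theorem of Eaton quoted in Section 3. ∎

#### 7.2.4 Proof of Theorem 4

Let $z_\alpha(\gamma)$ be the $\alpha$-quantile of $\gamma^TX$ under $P$. The calculation giving (4), applied to smooth step functions, yields $\nabla_\gamma P(\gamma^TX\le z)=-u_Pm_P$. Hence $\nabla z_\alpha(\gamma)=m_P(\gamma,z_\alpha(\gamma))$, a formula familiar from risk management [18]. It follows that
$$\nabla_\gamma\,Q\big(\gamma^TX\le z_\alpha(\gamma)\big)=\big\{u_Q(m_P-m_Q)\big\}(\gamma,z_\alpha(\gamma)).$$
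Since $\mathbb R^p\setminus\{0\}$ is connected, $m_P=m_Q$ exactly when this probability depends only on $\alpha$. That is the first assertion.

For the second, let $g_p$ be the standard Gaussian density on $\mathbb R^p$. Choose bounded open intervals $I_1,I_2$ with disjoint closures in $(0,\infty)$ and equal $g_1$-mass. Let $t\mapsto\tilde t$ be the increasing mass-preserving map from $I_1$ to $I_2$, and take a nonzero $c\in C_c^\infty(I_1)$. Consider the roots $\pm z_1(\omega,t),\pm z_2(\omega,t)$ of
$$(z^2-t^2\,\omega^T\omega)(z^2-\tilde t^2\,\omega^T\omega)=\varepsilon\,c(t)\sum_i\omega_i^4.$$
For real unit $\omega$ and small $\varepsilon$, the roots $z_1,z_2$ are smooth perturbations of $t,\tilde t$, increasing in $t$.

For $b\in C_c^\infty(I_1)$, the function $2\int(\cos z_1+\cos z_2)\,b(t)\,dt$ is entire in $\omega$, because it is symmetric in the four roots. It has exponential type, because the roots are $O(|\omega|)$. The set of roots is homogeneous in $\omega$, so reconstruction gives $w_{\varepsilon,b}\in C_c^\infty(\mathbb R^p)$. Its projection on a unit vector $\gamma$ is the sum of the images of $b(t)\,dt$ under the four roots.

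Choose $b_0$ equal to $g_1$ on the support of $c$. By (7), $g_p+w_{\varepsilon,b_0}-w_{0,b_0}$ is the density of a regular design $P$ for small $\varepsilon\ne0$. Its projections arise from the standard normal law by moving $\pm t,\pm\tilde t$ to $\pm z_1,\pm z_2$.

Add $\delta w_{\varepsilon,b}$, with $\int b=0$ and $\delta\neq0$ small, to obtain $Q$. The $Q$-probability below each $P$-quantile does not depend on $\gamma$, so $Q$ is a $1$-twin. At $(\gamma,z_1(\gamma,t))$, the ratio $\phi$ equals $1+\delta b(t)/g_1(t)$.

Choose $t$ and $b$ with $c(t)\ne0$ and $(b/g_1)'(t)\ne0$. The hyperplanes $\gamma^Tx=z_1(\gamma,t)$ then form a component of a level set of $\phi$, on which $\nabla_z\phi\ne0$. If Theorem 2(b) held, $z_1(\cdot,t)$ would be the support function of an ellipsoid. It is invariant under signed permutations of the coordinates, so the ellipsoid would be a centered ball. But $z_1(\cdot,t)$ is not constant on the unit sphere, because $\sum_i\gamma_i^4$ is not. ∎

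### 7.3 Proofs for Section 5

#### 7.3.1 Proof of Proposition 1

For small $\varepsilon$ the family is a nest. At $\varepsilon=0$, the Gaussian density $g_p$ satisfies (2) and (3), with $\rho$ the $\chi_d$ density. Choose $b\in C_c^\infty(0,\infty)$ equal to $\rho$ on the supports of $v$ and $M$. Let $w_b^\varepsilon$ be given by Lemma 1, and put
$$f_\varepsilon=g_p+w_b^\varepsilon-w_b^0.$$
The projections of $w_b^\varepsilon-w_b^0$ tend to zero in $C_c^\infty$, uniformly over orthonormal $\gamma$, and its support stays bounded. By (7), $f_\varepsilon$ is positive for small $\varepsilon$, and hence is a regular density.

By Lemma 1, the images of $f_\varepsilon\,dx$ and $xf_\varepsilon\,dx$ are $\int\sigma_{\gamma,\lambda}\rho\,d\lambda$ and $\int m_\lambda\sigma_{\gamma,\lambda}\rho\,d\lambda$, computed for the deformed nest. This gives (2). If the design is elliptical, then $m(\gamma,\cdot)$ is affine and so equals every $m_\lambda(\gamma,\cdot)$. Now (H) applies. ∎

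#### 7.3.2 Proof of Proposition 2

The sublevel sets of $T$ are compact balls in the half-space, so $T$ has a minimizer $x^*$ on the flat. On the flat, the quadratic $|x-e_1|^2-T(x^*)x_1$ has Hessian $2I$ and a local minimum of zero at $x^*$. It therefore equals $|x-x^*|^2$.

Along a line $x^*+tv$ in the flat, with $|v|=1$ and $\theta=v_1/x_1^*$, we obtain
$$x_1=x_1^*(1+\theta t),\qquad T=T(x^*)+\frac{t^2}{x_1^*(1+\theta t)}.$$
In polar coordinates about $x^*$, the contribution of this line to $\int(x-x^*)f$ is proportional to
$$v\int_{1+\theta t>0}t\,|t|^{k-1}(1+\theta t)^{-1-k/2}\,\vartheta(T)\,dt.$$
The involution $t\mapsto-t/(1+\theta t)$ preserves the domain and $T$, and inverts $1+\theta t$. Its Jacobian has absolute value $(1+\theta t)^{-2}$. Substitution shows that the integral equals its own negative, so it is zero. ∎

#### 7.3.3 Proof of Proposition 3

The positive Schwartz densities form a $G_\delta$ subset of a complete metric space, and hence a Baire space. Call $(x,\omega)\in\mathbb R^p\times S^{p-1}$ *balanced* for $f$ if every flat through $x$ orthogonal to $\omega$ has center of mass $x$. By Theorem 2, a density with a twin has a balanced pair.

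The densities with a balanced pair in a given compact set $\mathcal K$ form a closed set. It suffices to show that each $(x_0,\omega_0)$ has a compact neighborhood $\mathcal K$ for which this set has empty interior.

Choose $2p$ distinct flats $\Pi_j$ through $x_0$ orthogonal to $\omega_0$, which is possible because $1\le k<p-1$. Extend them smoothly to flats $\Pi_j(x,\omega)$ through $x$ orthogonal to $\omega$. Choose $y_j\in\Pi_j$ on none of the other flats, and put
$$L_j(f;x,\omega)=\int_{\Pi_j(x,\omega)}(y-x)\cdot(y_j-x_0)\,f(y)\,dy.$$
Let $w_j$ be a narrow positive bump at $y_j$, minus a bump of equal mass away from all the flats. For $\mathcal K$ small, the matrix $L_j(w_l;x,\omega)$ is diagonal with positive diagonal on a neighborhood of $\mathcal K$.

If $f+\sum_jc_jw_j$ has a balanced pair $(x,\omega)\in\mathcal K$, then $c_j=-L_j(f;x,\omega)/L_j(w_j;x,\omega)$ for all $j$. Such vectors $c$ lie in a smooth image of a $(2p-1)$-dimensional manifold, which is a null set in $\mathbb R^{2p}$. Arbitrarily small $c$ avoid this set, and small $c$ preserve positivity. ∎

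## References

[1] N. Sani, J. Lee, R. Nabi and I. Shpitser. A semiparametric approach to interpretable machine learning. arXiv:2006.04732, 2020.

[2] Y. Ma and L. Zhu. A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.*, 107:168–179, 2012.

[3] K.-C. Li and N. Duan. Regression analysis under link violation. *Ann. Statist.*, 17:1009–1052, 1989.

[4] K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.*, 86:316–327, 1991.

[5] B. Li and Y. Dong. Dimension reduction for nonelliptically distributed predictors. *Ann. Statist.*, 37:1272–1298, 2009.

[6] M. L. Eaton. A characterization of spherical distributions. *J. Multivariate Anal.*, 20:272–276, 1986.

[7] C. D. Hardin. On the linearity of regression. *Z. Wahrsch. Verw. Gebiete*, 61:293–302, 1982.

[8] W. Bryc. *The Normal Distribution: Characterizations with Applications*. Springer, 1995.

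[9] S. Cambanis, S. Huang and G. Simons. On the theory of elliptically contoured distributions. *J. Multivariate Anal.*, 11:368–385, 1981.

[10] W. Bryc. Remarks on properties of probability distributions determined by conditional moments. *Probab. Theory Related Fields*, 78:51–62, 1988.

[11] P. Hall and K.-C. Li. On almost linearity of low dimensional projections from high dimensional data. *Ann. Statist.*, 21:867–889, 1993.

[12] H. Leeb. On the conditional distributions of low-dimensional projections from high-dimensional data. *Ann. Statist.*, 41:464–483, 2013.

[13] J. Boman. A hypersurface containing the support of a Radon transform must be an ellipsoid. I: The symmetric case. *J. Geom. Anal.*, 31:2726–2741, 2021.

[14] M. Agranovsky, J. Boman, A. Koldobsky, V. Vassiliev and V. Yaskin. Algebraically integrable bodies and related properties of the Radon transform. arXiv:2212.07510, 2022.

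[15] I. M. Gelfand and M. I. Graev. Complexes of straight lines in the space $\mathbb C^n$. *Funct. Anal. Appl.*, 2, 1968.

[16] K. Nomizu and T. Sasaki. *Affine Differential Geometry*. Cambridge University Press, 1994.

[17] S. Helgason. *Integral Geometry and Radon Transforms*. Springer, 2011.

[18] C. Gouriéroux, J.-P. Laurent and O. Scaillet. Sensitivity analysis of values at risk. *J. Empirical Finance*, 7:225–245, 2000.
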